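# A Plan-and-Calibrate Bandit Approach to Reliable Demand Response with More Users than Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** A demand response (DR) aggregator may have thousands of users and only a hundred events in which to learn about them. Existing regret bounds for combinatorial bandits with general bounded losses are trivial until the number of events $T$ exceeds the number of users $n$. This paper shows that reliability can be learned much earlier. We consider independent users with arbitrary bounded response distributions. An event fails if the total response misses a time-varying target by more than a tolerance $\sigma$. We propose a polynomial-time algorithm, Plan-and-Calibrate, with regret $\tilde O(\sqrt{nT}/\sigma)$ for $T\le n$. For a tolerance of order $\sqrt n$, this is $\tilde O(\sqrt T)$. We then determine the minimax regret at every horizon, up to logarithmic factors: as $T$ grows, it is successively $T$, $\sqrt{nT}/\sigma$, $T/\sigma$ and $\sqrt{nT/\sigma}$. The results extend to every loss of bounded variation, with $\sigma$ a lower bound on the standard deviation of the optimal total.

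## 1 Introduction

In residential DR, an aggregator asks some customers to reduce their loads, hoping that the total reduction is close to a target. The responses are random and their distributions are unknown. Both shortfall and excess are harmful, so the objective is not monotone.

Li, Hu and Li [1] formulated this task as a combinatorial multi-armed bandit (CMAB) with Bernoulli users and squared loss. Their algorithm, CUCB-Avg, ranks users optimistically and uses sample averages to decide how many to call. They left open the dependence on $n$, lower bounds, and general response distributions.

The dependence on $n$ decides whether the theory applies in practice. The experiments in [1] have $n=3000$ and $T=122$, but its regret bounds are trivial for $T\le n$. So are the recent bounds for general bounded losses reviewed below. We therefore ask how many events an aggregator needs to become almost as reliable as one that knows every user.

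### 1.1 Our Contributions

We measure reliability by the probability of leaving a tolerance band of half-width $\sigma$, or more generally by a loss of bounded variation. Up to logarithmic factors, the minimax regret is the following function $\Psi$.

| Horizon | $\Psi(n,\sigma,T)$ |
|---|---|
| $T\le n/\sigma^2$ | $T$ |
| $n/\sigma^2\le T\le n$ | $\sqrt{nT}/\sigma$ |
| $n\le T\le n\sigma$ | $T/\sigma$ |
| $T\ge n\sigma$ | $\sqrt{nT/\sigma}$ |

Learning thus begins after about $n/\sigma^2$ events. A polynomial-time algorithm attains the first three rates, and a second algorithm attains the last. The lower bounds hold even when all responses are observed, so exploration costs at most a logarithmic factor.

In the third regime the average regret stops decreasing, and it later resumes at a worse rate. This does not happen in the Bernoulli model of [1], for which we obtain $\tilde O(\sqrt{nT}/\sigma)$ at all horizons.

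### 1.2 Related Work

*Combinatorial bandits with general losses.* Chen et al. [2] treat monotone rewards that depend on the full arm distributions. Merlis and Mannor [3] and Liu et al. [4] reduce or remove the dependence on the number of selected arms under variance-weighted smoothness. Zhuo and Nagarajan [5] and Hu and Ghuge [6] give near-optimal bounds for monotone stochastic problems. Without monotonicity, Harada, Kawase and Sumita [7] obtain $\tilde O(\sqrt{nkT})$ for supports of size $k$, and $\tilde O(\sqrt{nT})$ under a level-set condition. These bounds are tight for their general classes. We go below $\sqrt{nT}$ because our loss depends only on a sum, whose mean the learner can adjust.

*Sums of independent variables.* Daskalakis, Diakonikolas and Servedio [8] learn the law of one Bernoulli sum from a number of samples independent of $n$. We must choose among $2^n$ sums. Limit theorems are an established tool for such choices when the distributions are known; see Li and Yuan [9].

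*Earlier ideas that we use.* The separation between whom to call and how many to call comes from [1]. Sample splitting against selection bias is classical [10]. We also use the variance bounds of Maurer and Pontil [11], Assouad's method, and Fourier arguments in the style of Esseen [12] and Halász [13].

**Notations.** We write $[n]=\{1,\dots,n\}$, $a(S)=\sum_{i\in S}a_i$ and $\theta^+=\max(\theta,0)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ and $\asymp$ are absolute, and $\tilde O$ also hides logarithms. The variable $Z$ is standard normal.

## 2 Problem Formulation

If user $i$ is selected at step $t$, it reduces its load by $X_{t,i}\in[0,1]$. The responses are independent across users and steps. User $i$ has an unknown law $\nu_i$, with mean $\mu_i$ and variance $v_i\le\mu_i$. We call $P=\mu([n])$ the capacity.

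At step $t$, the aggregator sees a loss $g_t:\mathbb R\to[0,1]$ of total variation at most 2. It selects $A_t\subseteq[n]$, possibly at random, and observes the responses of the selected users. The sequence $(g_t)$ is arbitrary but does not depend on the responses or selections. The horizon $T$ is known. Define

$$F_t(S)=\mathbb E\,g_t\Big(\sum_{i\in S}X_{t,i}\Big),\qquad \mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\big(F_t(A_t)-F_t(S_t^*)\big),$$

where $S_t^*$ minimizes $F_t$ over all subsets.

**Assumption 1.** There is a known $\sigma\in[1,\sqrt n]$ such that each step satisfies at least one of the following.

- (A1) $g_t(x)=\mathbf 1\{|x-D_t|>B_t\}$, with target $D_t\ge0$ and tolerance $B_t\ge\sigma$.
- (A2) Some optimal subset satisfies $1+v(S_t^*)\ge\sigma^2$.

Condition (A1) places no restriction on the users. Condition (A2) always holds with $\sigma=1$.

**Example.** Any $[0,1]$-valued loss that first decreases and then increases has total variation at most 2. This includes capped squared deviations and capped asymmetric penalties.

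## 3 Algorithm Design

### 3.1 Offline Optimization

For a loss $g$ as above and $u\ge0$, write

$$s=\sqrt{1+u},\qquad G(m,u)=\mathbb E\,g(m+sZ).$$

We write $G_t$ when $g=g_t$. Differentiating the normal density gives

$$|\partial_mG|\le C/s,\qquad |\partial_m^2G|+|\partial_uG|\le C/s^2. \tag{1}$$

**Lemma 1.** If $W$ is a sum of independent $[0,1]$-valued variables, then

$$|\mathbb Eg(W)-G(m,u)|\le C\Big(\frac{|\mathbb EW-m|}{s}+\frac{|\operatorname{Var}W-u|}{s^2}+\frac1s\Big).$$

*Proof.* Let $v=\operatorname{Var}W$. The claim is trivial unless $s\ge2$ and $|v-u|\le s^2/4$. Then $v\ge s^2/2$. By the Berry–Esseen theorem [12], the distribution function of $W$ is within $C/\sqrt v$ of the normal one with the same mean and variance. Since $g$ has bounded variation, $|\mathbb Eg(W)-G(\mathbb EW,v-1)|\le C/s$. Now apply (1). ∎

Up to an error $C/s$, the offline problem is therefore to choose a mean and a variance. For Bernoulli sums there is a comparison without this error, proved in Appendix A.

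**Lemma 2.** Let $W_p,W_{p'}$ be sums of independent Bernoulli variables with parameter vectors $p,p'$ and means $m,m'$. With $u=\operatorname{Var}W_p$,

$$\big|\mathbb Eg(W_{p'})-\mathbb Eg(W_p)-G(m',u)+G(m,u)\big|\le C\|p-p'\|_1/s^2 .$$

We adjust the mean of a set $S$ as follows. Given $\theta\in[-1,1]$, draw independent uniform variables $U_i\in[0,1]$ and let $J=\{i:U_i<|\theta|\}$. Put $S^\theta=S\cup J$ if $\theta\ge0$, and $S^\theta=S\setminus J$ otherwise. The total response of $S^\theta$ is again a sum of independent $[0,1]$-valued variables. Its mean and variance satisfy

$$\mu^\theta=(1-|\theta|)\mu(S)+\theta^+P,\qquad |v^\theta-v(S)|\le|\mu^\theta-\mu(S)|. \tag{2}$$

Indeed, a user selected with probability $x$ contributes variance $x\mathbb EX_i^2-x^2\mu_i^2$, which is $\mu_i$-Lipschitz in $x$, and all selection probabilities move in the same direction.

### 3.2 Notations for Online Algorithms

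Let $L=10\log(2nT)$. Suppose user $i$ has $N_i\ge2$ samples, with sample mean $\hat\mu_i$ and unbiased sample variance $\hat v_i$. Put $\rho_i=\sqrt{4L/N_i}$ and define the rectangle

$$\mathcal B_i=\Big\{(m,u)\in[0,1]^2:\ |\sqrt u-\sqrt{\hat v_i}|\le\rho_i,\ \ |m-\hat\mu_i|\le\rho_i\sqrt{\hat v_i}+2\rho_i^2\Big\}.$$

For fixed $N_i$, Theorem 10 of [11] gives $|\sqrt{\hat v_i}-\sqrt{v_i}|\le\sqrt{2L/(N_i-1)}$ with probability at least $1-2e^{-L}$. Together with Bernstein's inequality, this shows that $(\mu_i,v_i)\in\mathcal B_i$ with probability at least $1-4e^{-L}$.

Let $r_i=C_0\rho_i$ for a large absolute constant $C_0$. Any two points $(m,u),(m',u')$ of $\mathcal B_i$ satisfy

$$|m-m'|+|u-u'|\le6\rho_i\sqrt u+10\rho_i^2\le r_i\sqrt u+r_i^2. \tag{3}$$

Fix another large absolute constant $C_1$. Define the working scale $\tau=\sigma/\sqrt{C_1L}$ if $\sigma\ge C_1L$, and $\tau=1$ otherwise. Then $\sigma/(C_1L)\le\tau\le\sigma$.

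A step is *regular* if some optimal subset has $1+v(S_t^*)\ge\tau^2$. It is a *band step* if $\tau>1$ and (A1) holds. Every step is of at least one of these kinds. At a band step we write

$$d=\max\{0,\ D_t-B_t+\sigma/2\}.$$

### 3.3 Why Sample Averages Are Not Enough

Take $n$ fair Bernoulli users with $N$ samples each. For a set chosen independently of the data, the sum of sample averages has error $O(\sqrt{n/N})$. For the set of users whose averages exceed $1/2$, the error is of order $n/\sqrt N$. With tolerance $\sqrt n$, this selection bias matters until $N$ is of order $n$.

Lemma 1 suggests a remedy. An error in the variance is $s$ times cheaper than an error in the mean. By (2), we can exchange the latter for the former, provided that we measure the mean with data that did not influence the choice of users.

### 3.4 The Proposed Algorithm: Plan-and-Calibrate

Each user has two lists of responses. The *planning list*, of size $N_i$, defines $\mathcal B_i$. The *calibration list* has size $\tilde N_i$ and average $\tilde\mu_i$.

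A *full step* selects everyone and puts all responses in the planning lists. Let $M$ be the number of past full steps, $\hat P$ their average total, and $\beta=\sqrt{nL/M}$. The plausible means and variances form the convex polygon

$$\mathcal Z=\Big\{(m,u)=\sum_ix_iz_i:\ x_i\in[0,1],\ z_i\in\mathcal B_i,\ m\le\hat P+\beta\Big\}.$$

Each point of $\mathcal Z$ has a representation with at most two fractional $x_i$: fix the $z_i$ and take a basic feasible solution. The *set of the point* is $S=\{i:x_i=1\}$ in such a representation.

**Algorithm 1 (Plan-and-Calibrate).**

*Initialization.* Take two full steps. At the third step, select everyone and put the responses in the calibration lists. Let $\Sigma$ be their total and let $\Theta=1$. Throughout, $\tilde P=\Sigma/\Theta$.

At each later step, do the following.

1. *Plan* a set $S$ and a mean $m$.
   - (a) At a band step with $d\le\tau^2$, take $S=\emptyset$ and $m=\min\{d,\hat P+\beta\}$. At a band step with $d>\tau^2$, look for $(m,u)\in\mathcal Z$ with $u\le2\tau^2$ and $\min\{d,\hat P-\beta\}\le m\le d+1$. If there is such a point, take it and its set.
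   - (b) If (a) gives no plan, minimize $G_t$ to within $C/\tau$ over $\mathcal Z\cap\{1+u\ge\tau^2\}$. Take the resulting point and its set. If the region is empty, take $S=\emptyset$ and $m=0$.
2. If $m\ge\hat P-\beta$, take a full step.
3. Otherwise, *calibrate*.
   - Let $\tilde\mu^\theta=(1-|\theta|)\tilde\mu(S)+\theta^+\tilde P$, and choose $\theta\in[-1/2,1]$ with $\tilde\mu^\theta=m$. If $\tilde\mu^\theta<m$ throughout this interval, take $\theta=1$. If $\tilde\mu^\theta>m$ throughout, take $\theta=-1/2$.
   - Select $S^\theta$. For $i\in S$, put the response in the planning list if $U_i\in[1/2,3/4)$, and in the calibration list if $U_i\ge3/4$.
   - If $\theta>0$, add $\theta$ to $\Theta$ and the total response of $J$ to $\Sigma$.

A user in $S$ with $U_i\ge1/2$ is selected whatever the value of $\theta$. Calibration therefore never affects later plans.

The algorithm runs in polynomial time, given evaluations of $G_t$. By (1), rule (b) only needs one feasible point from each of $O(n^2)$ unit squares. These points and their sets are found by linear programming.

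## 4 Regret Analysis

### 4.1 The Main Result

We say that responses have *resolution* $k$ if they lie in $\{0,1/k,\dots,1\}$.

**Theorem 1.** Let $1\le\sigma\le c\sqrt n$ and $k\ge n$. Over all instances of resolution $k$ that satisfy Assumption 1,

$$c\,\Psi(n,\sigma,T)\ \le\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathrm{Regret}(T)\ \le\ C\,\Psi(n,\sigma,T)\log^3(2nkT).$$

The lower bound holds for a time-invariant tolerance band, even if all responses are observed.

The lower bound is Theorem 4. The upper bound for $T\ge n\sigma$ is Theorem 3. For $T\le n\sigma$, it follows from the trivial bound $T$ and the next theorem, which needs no finite resolution.

**Theorem 2.** Under Assumption 1, for arbitrary laws on $[0,1]$, Algorithm 1 satisfies

$$\mathrm{Regret}(T)\le CL^2\,\frac{\sqrt{nT}}{\sigma}+CL\,\frac T\sigma .$$

For Bernoulli users, a variant has regret at most $CL^2\sqrt{nT}/\sigma$ for every $T$.

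**Dependence on $T$ and $n$.** For $\sigma\asymp\sqrt n$ and $T\le n$, the regret is $O(L^2\sqrt T)$. The population size enters only through a logarithm.

**Role of $\sigma$.** The last term in Theorem 2 is the error of the normal approximation. Theorem 1 shows that no algorithm can avoid it when $n\le T\le n\sigma$.

**Comparison with general CMAB bounds.** The rate $\Psi$ is below $\sqrt{nT}$ by a factor of at least $\sigma$ for $T\le n$, and by at least $\sqrt\sigma$ at every horizon.

### 4.2 Proof of Theorem 2

**Proof outline:** We first bound the cumulative planning and calibration errors. We then bound the regret of one step by these errors divided by $\tau$, separately for rules (a) and (b).

**Proof details:** All estimates refer to the beginning of the current step. For the planned set $S$, put $h_t^2=\sum_{i\in S}r_i^2$ and

$$\epsilon_t=\begin{cases}2\beta&\text{at a full step,}\\ |\tilde\mu(S)-\mu(S)|+\theta^+|\tilde P-P|&\text{at a calibration step.}\end{cases}$$

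**Lemma 3.** $\mathbb E\sum_{t>3}(h_t^2+\epsilon_t^2)\le CnL^2$.

*Proof.* Whenever $i\in S$, the count $N_i$ increases with conditional probability at least $1/4$. Thus $\mathbb E\sum_t\sum_{i\in S}1/N_i\le4n(1+\log T)$, which bounds $\mathbb E\sum h_t^2$. The same harmonic bound holds for $\tilde N_i$ over calibration steps. Full steps contribute at most $4nL(1+\log T)$ to $\sum\epsilon_t^2$.

The destination of a response is decided before the response is drawn. We may therefore generate the calibration-list entries from a separate independent array. By induction on $t$, all plans, planning lists and counts $\tilde N_i$ are functions of the other responses and the uniforms. This uses the fact that list membership does not depend on $\theta$. Conditioning on those variables gives

$$\mathbb E\sum_t(\tilde\mu(S)-\mu(S))^2=\mathbb E\sum_t\sum_{i\in S}\frac{v_i}{\tilde N_i}\le CnL,$$

where the sums run over calibration steps.

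Finally, let $Q_t=\Sigma_t-\Theta_tP$ and $\alpha_t=\Theta_{t+1}-\Theta_t\in[0,1]$. The increment of $Q_t$ has conditional mean zero and conditional variance at most $n\alpha_t$. Hence

$$\frac{\alpha_tQ_t^2}{\Theta_t\Theta_{t+1}}\le\frac{Q_t^2}{\Theta_t}-\mathbb E\Big[\frac{Q_{t+1}^2}{\Theta_{t+1}}\,\Big|\,\text{past}\Big]+\frac{n\alpha_t}{\Theta_{t+1}}.$$

The expected sum of the right sides is at most $n(1+\log T)$. Since $\Theta_{t+1}\le2\Theta_t$, the quantity $\alpha_t^2(\tilde P-P)^2$ is at most twice the left side. ∎

Let $E_t$ be the event that $|\hat P-P|\le\beta$ and $(\mu_i,v_i)\in\mathcal B_i$ for every $i$. By Section 3.2, Hoeffding's inequality and a union bound over sample sizes, $E_t$ fails with probability at most $C/T$. We work on $E_t$ and omit $t$ from $h_t$ and $\epsilon_t$. Let $R_t$ be the expected regret of the step given the past.

On $E_t$, the polygon $\mathcal Z$ contains $(\mu(S'),v(S'))$ for every set $S'$. If $S$ is the set of $(m,u)\in\mathcal Z$, then (3) and the Cauchy–Schwarz inequality give

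$$w:=|m-\mu(S)|+|u-v(S)|\le hs+h^2+4. \tag{4}$$

Let $\bar m$ be the mean total of the actual selection, given the past. We claim that

$$|\bar m-m|\le\epsilon+\big(\mu(S)/2-m\big)^+. \tag{5}$$

At a full step, both $m$ and $\bar m=P$ are within $\beta$ of $\hat P$. At a calibration step, $m<P$ and $|\mu^\theta-\tilde\mu^\theta|\le\epsilon$ for the chosen $\theta$. If $\tilde\mu^\theta=m$, we are done. Otherwise, either $\theta=1$ and $\tilde\mu^1<m<\mu^1$, or $\theta=-1/2$ and $m<\tilde\mu^{-1/2}$. Since $\mu^{-1/2}=\mu(S)/2$, both cases give (5).

*Part 1: regular steps planned by rule (b).* The mean and variance of $S_t^*$ are feasible for rule (b), so Lemma 1 gives $G_t(m,u)\le F_t(S_t^*)+C/\tau$. A full step selects $S^1$, so (2) always applies, and the actual variance is within $w+|\bar m-m|$ of $u$. A second use of Lemma 1 gives

$$R_t\le C\Big(\frac{|\bar m-m|}{s}+\frac w{s^2}+\frac1\tau\Big). \tag{6}$$

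We can replace $|\bar m-m|$ by $\epsilon$ here, at the cost of a larger constant. This is trivial if $w>s^2/6$, because $R_t\le1$. Suppose that $w\le s^2/6$ and that the last term of (5) is positive. That term is then at most $w$, and $\mu(S)\le2w$. Thus $u\le\mu(S)+w\le3w\le s^2/2$, so $s^2\le2$ and $w/s\le2w/s^2$.

Using (4) if $h\le s$, and $R_t\le1$ otherwise, we obtain

$$R_t\le C(h+\epsilon+1)/\tau. \tag{7}$$

*Part 2: the remaining steps.* These are all band steps.

**Lemma 4.** At a band step, the following hold.

(i) Suppose the total of a selection $S^\theta$ has variance at most $4\tau^2$ and mean at most $d+1+\sigma/4$. If its mean is at least $d-\sigma/4$, or if it selects everyone, its regret is at most $1/T$.

(ii) If the step is not regular and $F_t(S_t^*)<1-1/T$, there is a set $S$ with

$$v(S)\le2\tau^2,\qquad\mu(S)\le d+1,\qquad\text{and either }\mu(S)\ge d\text{ or }S=[n]. \tag{8}$$

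*Proof.* Here $\tau^2=\sigma^2/(C_1L)\ge\sigma\ge C_1L$. By Bernstein's inequality, a total with variance at most $4\tau^2$ stays within $\sigma/4$ of its mean with probability at least $1-1/T$.

For (i), note that $[d-\sigma/2,\ d+1+\sigma/2]$ lies in the band. Also, selecting everyone minimizes the probability of a shortfall.

For (ii), the same concentration bound forces $\mu(S_t^*)\ge D_t-B_t-\sigma/4$, so $\mu(S_t^*)\ge d-3\sigma/4$. Delete or add users one at a time until the mean enters $[d,d+1]$ or no users remain to be added. Deletions decrease the variance. Additions increase it by at most $3\sigma/4+1\le\tau^2$. ∎

If a set satisfies (8), then rule (a) finds a plan. Hence, at a nonregular step where it finds none, $F_t(S_t^*)\ge1-1/T$ and $R_t\le1/T$.

Now suppose that rule (a) gives the plan and $h+\epsilon\le\tau/10$. We always have $m\le d+1$, and at a calibration step we have $m\ge d$.

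- If $d\le\tau^2$, then $S=\emptyset$. By (5), $|\bar m-m|\le\epsilon$, and the actual variance is at most $\bar m\le2\tau^2$.
- If $d>\tau^2$, then (4) gives $w\le\tau^2$. At a calibration step this implies $m\ge w$, so $m\ge\mu(S)/2$. Thus $|\bar m-m|\le\epsilon$ at both kinds of step. The actual variance is at most $u+w+\epsilon\le4\tau^2$.

Lemma 4(i) applies in both cases. If $h+\epsilon>\tau/10$, we use $R_t\le1$. Therefore

$$R_t\le1/T+10(h+\epsilon)/\tau. \tag{9}$$

Summing (7) and (9), and using Lemma 3 with the Cauchy–Schwarz inequality, gives

$$\mathrm{Regret}(T)\le C+C(L\sqrt{nT}+T)/\tau.$$

Since $1/\tau\le C_1L/\sigma$ and $\sigma\le\sqrt n$, the first claim follows.

*Part 3: Bernoulli users.* Replace the minimization in rule (b) by an exact minimization of $\mathbb Eg_t(W_p)$. It runs over sets $S$ and vectors $p$ supported on $S$ with $(p_i,p_i(1-p_i))\in\mathcal B_i$ for $i\in S$. The mean $m$ and variance $u$ of $W_p$ must satisfy $m\le\hat P+\beta$ and $1+u\ge\tau^2$. We do not claim that this variant is efficient.

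At a regular step, the minimum is at most $F_t(S_t^*)$. Redefine

$$w=\sum_{i\in S}\big(|p_i-\mu_i|+|p_i(1-p_i)-v_i|\big)\le hs+h^2.$$

The actual total is a Bernoulli sum $W_{p'}$ with $\|p'-p\|_1\le2w+|\bar m-m|$. Lemma 2 and (1) give (6) without the term $1/\tau$. The argument of Part 1 then yields $R_t\le C(h+\epsilon)/\tau$. Lemma 3 and Part 2 are unchanged, which proves the second claim. ∎

## 5 Long Horizons

An average regret below $1/\sigma$ requires more than the normal approximation. In this section, responses have a known resolution $k$. We take $L=10\log(2nkT)$ and redefine the quantities of Section 3.2 accordingly.

**Theorem 3.** Under Assumption 1, for any resolution $k\ge1$, Algorithm 2 below satisfies

$$\mathrm{Regret}(T)\le CL^3\big(n+\sqrt{nT/\sigma}\big).$$

For $T\ge n\sigma$, the second term dominates.

The algorithm uses the test functions

$$x,\qquad e^{\mathrm i\xi x}\quad(|\xi|\le\pi k),\qquad\chi_\xi(x)=\frac{e^{\mathrm i\xi x}-1-\mathrm i\xi x}{\xi^2}\quad(0<|\xi|\le1/2).$$

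They have modulus at most 1 and are 1-Lipschitz in $\xi$. Let $\xi$ range over the multiples of $1/(2T)$. For each resulting test function $f$, form the rectangles of Section 3.2 for $(1+\operatorname{Re}f(X))/2$ and $(1+\operatorname{Im}f(X))/2$, using all observations of the user.

A model $\nu'=(\nu_i')$ of resolution $k$ is *plausible* if $(\mu_i',v_i')\in\mathcal B_i$ and its test-function means and variances lie in these rectangles. Primes denote quantities under $\nu'$. If $\nu$ and $\nu'$ are both plausible, then every test function satisfies

$$|\mathbb E_{\nu_i}f-\mathbb E_{\nu_i'}f|\le r_i\sqrt{\operatorname{Var}_{\nu_i'}f}+r_i^2. \tag{10}$$

This follows from the first inequality in (3) when $C_0$ is large. The mesh error is absorbed because $\rho_i^2\ge1/T$.

Some steps are marked as *edge steps*, before their responses are seen. In this section, $M$ is the number of past edge steps and $\bar W$ is their average total. Let $\lambda_i$ be the fraction of them that selected user $i$. Let $\mathcal C$ consist of the plausible models with

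$$\Big|\sum_i\lambda_i\mu_i'-\bar W\Big|\le\sqrt{nL/M}. \tag{11}$$

**Algorithm 2.**

*Initialization.* Select everyone for $\lceil4C_0^2nL\rceil$ steps and mark these as edge steps. Afterwards, $\sum_ir_i^2\le1$.

At each later step, do the following.

- (a) At a band step, if some set satisfies (8) under some $\nu'\in\mathcal C$, select that set.
- (b) Otherwise, consider the pairs $(\nu',S)$ such that $\nu'\in\mathcal C$, the set $S$ is optimal under $\nu'$, and $1+v'(S)\ge\tau^2$. Choose a pair minimizing $F_t'(S)$ and select $S$. Mark an edge step if $\mu'([n]\setminus S)<\sqrt\tau$. If no pair exists, select nobody.

### 5.1 Proof of Theorem 3

The main tool, proved in Appendix B, says that two plausible models predict nearly the same total up to a translation. Its error vanishes with the estimation error.

**Lemma 5.** Let $\nu,\nu'$ have resolution $k$ and satisfy (10) for $i\in S$, with $h^2=\sum_{i\in S}r_i^2\le1$. Put $m=\mu'(S)$, $u=v'(S)$, $b=\mu(S)-m$ and $\gamma=\partial_mG_t(m,u)$. Then $|b|\le2hs$ and

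$$|F_t(S)-F_t'(S)-\gamma b|\le C\big(h\log(2k)/s+h^2\big).$$

The centered totals of the edge steps are conditionally sub-Gaussian with variance proxy $n/4$. For each value of $M$, the true model thus violates (11) with probability at most $2e^{-2L}$. There are $O(kT)$ rectangles per user and sample size. By a union bound, $\nu\in\mathcal C$ at all steps, except with probability $C/T$. We condition on a past in which this has held so far.

Let $h^2=\sum_{i\in S}r_i^2$ for the selected set. Summing harmonic series gives

$$\sum_th^2\le CnL^2,\qquad\sum_th\le CL\sqrt{nT}. \tag{12}$$

Under rule (a), inequality (3) shows that the true mean and variance are within $\sqrt2\tau+1\le\sigma/4$ of the planned ones. By Lemma 4(i), the regret is at most $1/T$. By Lemma 4(ii), the same holds at nonregular steps that use rule (b).

At a regular step that uses rule (b), the pair $(\nu,S_t^*)$ is feasible. Hence $F_t'(S)\le F_t(S_t^*)$, and Lemma 5 gives

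$$R_t\le|\gamma b|+C(hL/\tau+h^2). \tag{13}$$

It remains to bound $|\gamma b|$.

*Away from the edge, $\gamma$ is small.* We claim that $|\gamma|\le C/(s\sqrt\tau)$. For $s<2$, this follows from (1). For $s\ge2$, we have $m\ge u\ge\sqrt s\ge\sqrt\tau$, and also $\mu'([n]\setminus S)\ge\sqrt\tau$. By (2), there are selections $S^\theta$ whose means under $\nu'$ are $m\pm\sqrt\tau$ and whose variances are within $\sqrt\tau$ of $u$. Neither improves on the optimal set $S$. Lemma 1 therefore gives

$$G_t(m\pm\sqrt\tau,u)\ge G_t(m,u)-C/s.$$

Taylor's theorem and (1) yield $|\gamma|\sqrt\tau\le C/s+C\tau/s^2\le C/s$, as claimed. Thus $|\gamma b|\le Ch/\sqrt\tau$.

*At the edge, $b$ is small.* By (3) and $\sum_ir_i^2\le1$, the users omitted at any edge step have true total mean at most $\sqrt\tau+\tau^{1/4}+1\le3\sqrt\tau$. Consequently,

$$\mu([n]\setminus S)\le3\sqrt\tau,\qquad\sum_i(1-\lambda_i)\mu_i\le3\sqrt\tau.$$

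Write $b_i=\mu_i-\mu_i'$, so that $|b_i|\le r_i\sqrt{\mu_i}+r_i^2$ by (3). Decompose

$$b=\sum_i\lambda_ib_i+\sum_{i\in S}(1-\lambda_i)b_i-\sum_{i\notin S}\lambda_ib_i.$$

By (11), the first sum has absolute value at most $2\sqrt{nL/M}$. Since $N_i\ge\lambda_iM$, we have $\sum_i\lambda_ir_i^2\le\min\{1,CnL/M\}$. The Cauchy–Schwarz inequality bounds the other two sums by $C\tau^{1/4}h$ and $C\tau^{1/4}\sqrt{nL/M}$. As $|\gamma|\le C/\tau$,

$$|\gamma b|\le C\big(h+\sqrt{nL/M}\big)/\sqrt\tau.$$

The sum of $M^{-1/2}$ over edge steps is at most $2\sqrt T$. Combining the two cases with (12), (13) and the initialization gives regret at most $CL^2(n+\sqrt{nT/\tau})$. Since $\tau\ge\sigma/(C_1L)$, the theorem follows. ∎

## 6 Regret Lower Bounds

**Theorem 4.** Let $1\le\sigma\le c\sqrt n$. For every algorithm, even one that observes all responses, there are instances with a time-invariant band satisfying (A1) such that:

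(i) for $T\le n$, with Bernoulli users, $\mathrm{Regret}(T)\ge c\min\{T,\sqrt{nT}/\sigma\}$;

(ii) for any $T$ and $k\ge n$, with responses in $\{1/k,1\}$, $\mathrm{Regret}(T)\ge c\min\{T/\sigma,\sqrt{nT/\sigma}\}$.

In (ii), the band contains one extra possible total when exactly the right number of users is called. This bonus, of order $1/\sigma$, makes it unprofitable to correct the mean by calling more users.

### 6.1 Proof of Theorem 4

*Common construction.* Let $K=\lfloor n/2\rfloor$. If $n$ is odd, one user always responds with zero and is ignored. Put $s=\max\{2\sigma,s_0\}$ for a large absolute constant $s_0$, and $u=s^2-1$. Choose $q\le1/4$ and $p=1-q$ with $Kpq=u$. This is possible when the constant in $\sigma\le c\sqrt n$ is small, and it gives $q\asymp s^2/n$. Put $m=Kp$, and let

$$0<\delta\le\tfrac14\min\{q,\sqrt{q/T}\}.$$

Arrange the users in $K$ pairs. Independently in each pair, a uniformly chosen user is good, with $Y_i\sim\mathrm{Bern}(p)$. The other is bad, with $Y_i\sim\mathrm{Bern}(p-\delta)$. Let $S^\circ$ be the set of good users. In both parts, the response of user $i$ is a fixed function of $Y_i$.

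Swapping one pair changes the law of all $T$ observations by a Kullback–Leibler divergence of at most $4T\delta^2/q\le1/4$. By Pinsker's inequality, the total variation distance is at most $1/2$. On average over the instance, each pair thus meets $A_t\triangle S^\circ$ with probability at least $1/4$. Therefore

$$\mathbb E|A_t\triangle S^\circ|\ge K/4. \tag{14}$$

For a set $S$ with $j$ bad users, the mean and variance of $Y(S)$ are

$$y=p|S|-j\delta,\qquad v=qy+j\delta(p-\delta)\le4s^2. \tag{15}$$

For both bands below, success of any set requires $|Y(S)-m|\le2s$, and $S^\circ$ succeeds whenever $|Y(S^\circ)-m|\le0.9s$. Lemma 1 gives $F(S^\circ)\le1/2$. Call $S$ *far* if $|y-m|\ge10s$, and *near* otherwise. By Chebyshev's inequality, every far set has $F(S)\ge15/16$.

*Proof of (i).* Take $X_i=Y_i$, the band $[m-s,m+s]$, and $\delta=\frac14\min\{q,\sqrt{q/T}\}$. For a near set, (15) gives

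$$v\ge u-3s+j\delta/2,\qquad|S\triangle S^\circ|=2j+K-|S|\le2j+20s.$$

Also, $1+v\in[s^2/2,5s^2]$. In this range of variances, $\partial_uG(m,\cdot)\asymp s^{-2}$. Moreover, $G(y,v)\ge G(m,v)$ because the band is centered at $m$. Lemma 1 yields

$$F(S)-F(S^\circ)\ge c\,\delta|S\triangle S^\circ|/s^2-C/s.$$

This also holds for far sets, since $n\delta\le Cs^2$. By (14), the regret averaged over instances is at least

$$T\big(c\min\{1,\sqrt{n/T}/s\}-C/s\big).$$

For large $s_0$, this proves (i) when $T\le c_0n$, with $c_0$ a small constant. For $c_0n<T\le n$, count only the first $\lfloor c_0n\rfloor$ steps.

*Proof of (ii).* Take $X_i=(1+(k-1)Y_i)/k$ and $\delta=\frac14\min\{\sqrt s/n,\sqrt{q/T}\}$. For a small constant $\eta\in(0,1)$, let $z_\pm=\lfloor m+\eta\sqrt s\pm s\rfloor$. Use the band with endpoints $(K+(k-1)z_\pm)/k$, whose half-width is at least $\sigma$.

The total response of $S$ is $(|S|+(k-1)Y(S))/k$, and $\big||S|-K\big|<k-1$. Hence a set of size $K$ succeeds exactly when $Y(S)\in[z_-,z_+]$. For any other size, one endpoint of this integer interval is lost.

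Let $z=(z_-+z_+)/2$, so that $|z-m-\eta\sqrt s|\le1$. Let $\Gamma(y)=\mathbb P(y+sZ\notin[z_-,z_+])$. Differentiation gives

$$\Gamma'(y)/(y-z)\asymp s^{-2}\qquad\text{for }0<|y-z|\le11s. \tag{16}$$

Suppose first that $S$ is near and $|S|\ne K$. By (15), $|v-u|\le3s$. The local limit estimate (19) of Appendix A shows that the lost endpoint has probability at least $c_1/s$, where $c_1$ does not depend on $\eta$. After reordering and padding with zeros, the Bernoulli parameter vectors of $S$ and $S^\circ$ are at $\ell_1$ distance at most

$$\big||S|-K\big|+j\delta\le2|y-z|+C\sqrt s.$$

Lemma 2 and (16) give

$$F(S)-F(S^\circ)\ge\frac{c_1}s+\frac{c(y-z)^2-C(m-z)^2-C|y-z|-C\sqrt s}{s^2}\ge\frac{c_1-C\eta^2}{s}-\frac C{s^{3/2}}.$$

Fix $\eta$ small and then $s_0$ large, so that this is at least $c_1/(2s)$.

Suppose next that $|S|=K$. The parameter distance is $j\delta$, and $y=m-j\delta$. Lemma 2 and (16) give, for large $s_0$,

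$$F(S)-F(S^\circ)\ge\frac{\big(c(\eta\sqrt s-1)-C\big)j\delta}{s^2}\ge c\,j\delta\,s^{-3/2}.$$

Here $|S\triangle S^\circ|=2j$. Since $n\delta\le\sqrt s$, every set, including the far ones, therefore satisfies

$$F(S)-F(S^\circ)\ge c\,\delta s^{-3/2}|S\triangle S^\circ|.$$

By (14), the average regret over instances is at least $cTn\delta s^{-3/2}\asymp\min\{T/s,\sqrt{nT/s}\}$. As $s\asymp\sigma$, this proves (ii). ∎

Parts (i) and (ii) give the lower bound of Theorem 1 for $T\le n$ and $T\ge n$, respectively.

## 7 Conclusion

We determined, up to logarithmic factors, the cost of learning to keep an aggregate response inside a tolerance band for general user distributions. The aggregator can learn with far fewer events than users if it keeps the data used to choose users separate from the data used to set their total.

The results assume bounded losses that do not react to the aggregator, and independent, stationary users. Algorithm 2 needs a finite resolution and is not claimed to be efficient. Natural next questions are user fatigue, unobserved common shocks, and adaptation to an unknown $\sigma$ under (A2).

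## Appendix A. Proof of Lemma 2

Every loss considered here is a constant plus a signed mixture, of total mass at most 2, of indicators of open or closed half-lines. By linearity, it suffices to prove Lemmas 2 and 5 for such indicators.

Let $\varphi_{m,u}$ be the density of $m+sZ$. Its derivatives in $m$ and in its argument are $O(s^{-2})$, and its derivative in $u$ is $O(s^{-3})$.

Let $\phi$ be the characteristic function of a sum $W$ of independent $[0,1]$-valued variables, with mean $m$ and variance $u$. For $|\xi|\le1/2$, Taylor expansion of each centered factor gives

$$\big|\log\phi(\xi)-\mathrm i\xi m+u\xi^2/2\big|\le u|\xi|^3/4.$$

Consequently,

$$|\phi(\xi)|\le Ce^{-s^2\xi^2/4},\qquad\big|\phi(\xi)-e^{\mathrm i\xi m-s^2\xi^2/2}\big|\le C(\xi^2+s^2|\xi|^3)e^{-s^2\xi^2/4}. \tag{17}$$

Integrating, and bounding the Gaussian tail, gives uniformly in $x$

$$\frac1{2\pi}\int_{-1/2}^{1/2}\phi(\xi)e^{-\mathrm i\xi x}\,d\xi=\varphi_{m,u}(x)+O(s^{-2}). \tag{18}$$

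For a Bernoulli sum, $|\phi(\xi)|\le e^{-2u\sin^2(\xi/2)}$, so the range $1/2\le|\xi|\le\pi$ contributes $O(s^{-2})$ to the inversion integral. This gives the classical local limit estimate

$$\mathbb P(W=j)=\varphi_{m,u}(j)+O(s^{-2}),\qquad j\in\mathbb Z. \tag{19}$$

Now let $\ell=\|p-p'\|_1$. Along the segment from $p$ to $p'$, the variance stays within $\ell$ of $u$. If $\ell>s/2$, the lemma follows by applying Lemma 1 to both sums.

Suppose $\ell\le s/2$, and let $g$ indicate a right half-line with endpoint $x$. On the integers, $g=\mathbf 1\{\cdot\ge j\}$ for some $j$ with $|j-x|\le1$. At a point $a$ of the segment,

$$\partial_{a_i}\mathbb Eg(W_a)=\mathbb P(W_a^{(i)}=j-1),$$

where $W_a^{(i)}$ omits user $i$. Its mean is within 1 of $m_a=\sum_la_l$, and its variance is within $s/2+1/4$ of $u$. By (19) and the derivative bounds on $\varphi$, this probability equals

$$\varphi_{m_a,u}(x)+O(s^{-2})=\partial_mG(m_a,u)+O(s^{-2}).$$

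Integrating along the segment proves the lemma. ∎

## Appendix B. Proof of Lemma 5

Put $w_j=r_j\sqrt{v_j'}+r_j^2$ and $b_j=\mu_j-\mu_j'$. All sums below run over $j\in S$. By (10), $|b_j|\le w_j$, and so $|b|\le\sum w_j\le2hs$.

Let $\phi_j,\phi_j'$ be the characteristic functions of user $j$ under the two models, and let $\phi,\phi'$ be their products. Let $H$ be the distribution function of the total under $\nu$ minus that under $\nu'$. It suffices to show that

$$H(x)=-b\,\varphi_{m,u}(x)+O\big(h\log(2k)/s+h^2\big),\qquad x\in\tfrac1k\mathbb Z. \tag{20}$$

Indeed, moving the endpoint of a half-line to an adjacent lattice point changes the main term by $O(|b|/s^2)=O(h/s)$.

Fourier inversion on the lattice gives

$$H(x)=\frac1{2\pi}\int_{-\pi k}^{\pi k}\frac{\phi(\xi)-\phi'(\xi)}{\kappa(\xi)}e^{-\mathrm i\xi x}\,d\xi,\qquad\kappa(\xi)=k(1-e^{\mathrm i\xi/k}),$$

where $|\kappa(\xi)|\ge2|\xi|/\pi$.

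**Step 1: the range $|\xi|\le1/2$.** The function $\chi_\xi$ is 1-Lipschitz in $x$, so its variance under $\nu_j'$ is at most $v_j'$. By (10), $\phi_j-\phi_j'=\mathrm i\xi b_j+O(\xi^2w_j)$. Since $|\phi_j'-1|\le|\xi|\le1/2$,

$$z_j:=\phi_j/\phi_j'-1=\mathrm i\xi b_j+O(\xi^2w_j).$$

With $\zeta=\sum|z_j|\le C|\xi|hs$, we have $|\prod(1+z_j)-1-\sum z_j|\le\zeta^2e^\zeta$. Using (17) and $h\le1$, we obtain

$$|\phi-\phi'-\mathrm i\xi b\,\phi'|\le C\xi^2(hs+h^2s^2)e^{-s^2\xi^2/8}.$$

After division by $|\kappa|$, this error integrates to $O(h/s+h^2)$. Also, $\mathrm i\xi/\kappa(\xi)=-1+O(|\xi|)$. By (17) and (18), the term $\mathrm i\xi b\,\phi'$ contributes $-b\,\varphi_{m,u}(x)+O(|b|/s^2)$.

**Step 2: the range $1/2\le|\xi|\le\pi k$.** Let $a_j(\xi)=1-|\phi_j'(\xi)|^2$, which is the variance of $e^{\mathrm i\xi X}$ under $\nu_j'$, and let $a=\sum a_j$. By (10),

$$\Delta:=\sum|\phi_j-\phi_j'|\le h(\sqrt a+1).$$

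Both $|\phi_j|$ and $|\phi_j'|$ are at most $\exp(-a_j/2+|\phi_j-\phi_j'|)$. Replacing one factor at a time gives

$$|\phi-\phi'|\le\Delta\,e^{1/2-a/2+\Delta}\le Che^{-a/4}.$$

Let $V_j$ be the difference of two independent samples from $\nu_j'$. Then

$$a(\xi)=\sum\mathbb E(1-\cos\xi V_j)=\tfrac12\sum\mathbb E|1-e^{\mathrm i\xi V_j}|^2.$$

Thus $\sqrt a$ is even and subadditive, and $a(\xi)\ge2u\xi^2/3$ for $|\xi|\le1$. Let $I$ be a closed interval of length at most 1, and let $\xi_0$ minimize $a$ on $I$. For $\xi\in I$,

$$a(\xi)\ge a(\xi-\xi_0)/4\ge u(\xi-\xi_0)^2/6.$$

Hence $\int_Ie^{-a/4}\,d\xi\le C/s$. Cover the range by such intervals and sum with the weight $1/|\kappa|\le C/|\xi|$. The contribution is $O(h\log(2k)/s)$.

The two steps prove (20), and hence the lemma. ∎

## References

[1] Y. Li, Q. Hu and N. Li. A reliability-aware multi-armed bandit approach to learn and select users in demand response. arXiv:2003.09505, 2020.

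[2] W. Chen, W. Hu, F. Li, J. Li, Y. Liu and P. Lu. Combinatorial multi-armed bandit with general reward functions. NeurIPS, 2016.

[3] N. Merlis and S. Mannor. Batch-size independent regret bounds for the combinatorial multi-armed bandit problem. COLT, 2019.

[4] X. Liu, J. Zuo, S. Wang, C. Joe-Wong, J. C. S. Lui and W. Chen. Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. NeurIPS, 2022.

[5] Z. Zhuo and V. Nagarajan. Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446, 2026.

[6] T. Hu and R. Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.

[7] T. Harada, Y. Kawase and H. Sumita. Beyond monotonicity: stochastic online optimization under semi-bandit feedback. arXiv:2611.02739, 2026.

[8] C. Daskalakis, I. Diakonikolas and R. A. Servedio. Learning Poisson binomial distributions. STOC, 2012.

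[9] J. Li and W. Yuan. Stochastic combinatorial optimization via Poisson approximation. STOC, 2013.

[10] D. R. Cox. A note on data-splitting for the evaluation of significance levels. Biometrika 62, 1975.

[11] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. COLT, 2009.

[12] C.-G. Esseen. Fourier analysis of distribution functions. Acta Mathematica 77, 1945.

[13] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. Periodica Mathematica Hungarica 8, 1977.
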